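\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,bm}
\usepackage{xspace}

\newcommand{\fr}{Fr\'echet\xspace}
\newcommand{\ER}{Erd\H{o}s--R\'enyi\xspace}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Gk}{G^{(k)}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bAk}{\bm{A}^{(k)}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bO}{\bm{0}}
\newcommand{\blb}{\bm{\lambda}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\emea}{e_{\widehat{\bm{\mu}}}}
\newcommand{\emed}{e_{\widehat{\bm{m}}}}
\newcommand{\ebar}{\overline{e}_N}
\newcommand{\rbar}{\overline{r}}
\newcommand{\stde}{\sigma_N(e)}

\begin{document}
\title{A Short Proof of the Edge Bounds for\\ \fr Mean and Median Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Edge Bounds for \fr Mean and Median Graphs}
\institute{}
\maketitle

\begin{abstract}
A sample of networks is often summarized by a \fr mean or median graph, and one would like this summary to be sparse when
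the data are. Ferguson and Meyer bounded its number of edges in terms of the edge counts of the sample, for the Hamming
distance and for the adjacency spectral pseudometric. We obtain all four of their bounds from one use of the triangle
inequality, by comparing the minimizer with the empty graph. The argument removes the standard deviation term from their
bound for the Hamming mean, and lowers the spectral constant from $9$ to $4$. It also identifies the boundary cases in
which their inequalities, stated as strict, are in fact equalities.
\end{abstract}

\section{Introduction}
Let $\cG$ be the set of simple undirected graphs on the vertices $1,\ldots,n$, and let $d$ be a pseudometric on $\cG$.
Throughout, $G^{(1)},\ldots,G^{(N)}$ is a fixed sample of graphs in $\cG$.

\begin{definition}
  A graph $G\in\cG$ that minimizes the sample \fr function
  \begin{equation}
    \hF_q(G)=\frac1N\sum_{k=1}^N d^q(G,\Gk)
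  \end{equation}
  is called a sample \fr median when $q=1$, and a sample \fr mean when $q=2$ \cite{frechet48}.
\end{definition}
Minimizers exist because $\cG$ is finite. There may be several, and the results below apply to each of them.

For \ER models, the population mean has been determined under the Hamming distance \cite{meyer22} and under the Frobenius
distance between Laplacians \cite{feng26}. For arbitrary samples, Ferguson and Meyer \cite[Theorem~1]{ferguson22} gave
upper bounds on the number of edges of the mean and the median. Their motivation was a question of Ginestet et
al.~\cite{ginestet17}, who asked whether averaging preserves sparsity.

\subsection{Contributions}
This note gives a short proof of the theorem of Ferguson and Meyer, with better bounds. The only earlier proof known to us
is theirs, which runs through twelve lemmata and treats the four cases separately. It describes the Hamming median by the
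majority rule, and compares the Hamming mean with that median through a second moment computation. The two spectral
minimizers are compared with a selected graph of the sample, by way of the mean spectrum.

We keep their strategy of testing the minimizer against a competitor, but our competitor is always the \emph{empty graph}.
For both distances, the number of edges of a graph is determined by its distance to the empty graph, so the four cases
become a single estimate.

That estimate is a standard way to show that \fr means in a metric space are bounded, and we claim no novelty for it.
Subtracting the value of the \fr function at a base point appears in Sturm \cite{sturm03}. The pointwise inequality we use
is found in Yang \cite[proof of Theorem~3.2]{yang11} for medians, and in Sch\"otz \cite[proof of Corollary~4.3]{schotz20}
for more general costs. Our contribution is to observe that, with the empty graph as base point, it yields the whole
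theorem. No result from these papers is assumed below.

\section{Preliminaries and Notation}
We identify a graph with its adjacency matrix $\bA=(a_{ij})$. The matrix of $\Gk$ is $\bAk$, and that of the empty graph
is $\bO$. We write $e(\bA)=\sum_{i<j}a_{ij}$ for the number of edges, and $\blb(\bA)\in\mathbb{R}^n$ for the eigenvalues of
$\bA$ in nonincreasing order.

\subsection{The two distances}
\begin{definition}
  The Hamming distance and the adjacency spectral pseudometric are, respectively,
  \begin{equation}
    d_H(\bA,\bB)=\sum_{i<j}\lvert a_{ij}-b_{ij}\rvert
    \quad\text{and}\quad
    d_\lambda(\bA,\bB)=\|\blb(\bA)-\blb(\bB)\|_2 .
  \end{equation}
\end{definition}
Each inherits symmetry and the triangle inequality from a norm.

\section{Main Results}
\begin{definition}
  The average and the variance of the edge counts in the sample are
  \begin{equation}
    \ebar=\frac1N\sum_{k=1}^N e(\bAk)
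    \quad\text{and}\quad
    \sigma_N^2(e)=\frac1N\sum_{k=1}^N\big[e(\bAk)-\ebar\big]^2 .
  \end{equation}
\end{definition}
The next notion serves only to describe the cases of equality.
\begin{definition}
  A minimizer $\bB$ of $\hF_q$ is \emph{borderline} if it contains every $\Gk$ as a labeled subgraph and ties with the
  empty graph, that is, $\hF_q(\bB)=\hF_q(\bO)$.
\end{definition}

\begin{theorem}
  \label{main}
  Let $\emea$ and $\emed$ be the numbers of edges of any sample \fr mean and any sample \fr median. Then
  \begin{align}
    \emea&\le 2\,\ebar, & \emed&\le 2\,\ebar &&\text{when } d=d_H, \label{hamming}\\
    \emea&\le 4\,\ebar, & \emed&\le 4\,\ebar &&\text{when } d=d_\lambda. \label{spectral}
  \end{align}
  Moreover, if $\ebar>0$, then the strict bounds
  \begin{align}
    \emea&< 2\,\ebar+\frac{\stde}{\sqrt2}, & \emed&< 2\,\ebar &&\text{when } d=d_H, \label{strict-hamming}\\
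    \emea&< 9\,\ebar, & \emed&< 9\,\ebar &&\text{when } d=d_\lambda \label{strict-spectral}
  \end{align}
  hold, with exactly two exceptions. The first bound in (\ref{strict-hamming}) is an equality when the mean is borderline
  and $\stde=0$. The second is an equality when the median is borderline.
\end{theorem}
\begin{proof}
  Lemma~\ref{lemma-hamming} treats $d_H$, and Lemma~\ref{lemma-spectral} treats $d_\lambda$. \qed
\end{proof}

\begin{remark}
  Theorem~1 of \cite{ferguson22} consists of (\ref{strict-hamming}) and (\ref{strict-spectral}), stated without the
  condition $\ebar>0$ and without the exceptions. These qualifications cannot be avoided. If $\ebar=0$, all four strict
  bounds read $0<0$.

  To see that both exceptions occur, take $d=d_H$, $n=3$ and $N=2$. Let $G^{(1)}$ have the single edge $\{1,2\}$, and
  $G^{(2)}$ the single edge $\{2,3\}$. These graphs are at distance $2$, so $\hF_1\ge1$ and $\hF_2\ge(\hF_1)^2\ge1$ on all
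  of $\cG$. Their union is at distance $1$ from each, and is therefore both a mean and a median. It has two edges, while
  $\ebar=1$ and $\stde=0$. This example also shows that both constants in (\ref{hamming}) are optimal. We make no such
  claim for (\ref{spectral}).
\end{remark}

In particular, averaging preserves sparsity.
\begin{corollary}
  For either distance, if a sequence of samples satisfies $\ebar=o(n^2)$ as $n\to\infty$, then its \fr means and medians
  have $o(n^2)$ edges.
\end{corollary}
\begin{proof}
  By Theorem~\ref{main}, they have at most $4\,\ebar$ edges. \qed
\end{proof}

\section{Proof of the main result}
Subsection~\ref{sec-empty} shows that a mean or median is at most twice as far from the empty graph as the sample is on
average. Subsections~\ref{sec-hamming} and~\ref{sec-spectral} convert this distance into a number of edges.

\subsection{The distance from a mean or median to the empty graph}
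\label{sec-empty}
In the rest of the paper, $q\in\{1,2\}$, the graph $\bB$ minimizes $\hF_q$, and
\[
  r=d(\bB,\bO),\qquad r_k=d(\bAk,\bO),\qquad \rbar=\frac1N\sum_{k=1}^N r_k .
\]
\begin{lemma}
  \label{lemma-empty}
  For any pseudometric $d$, we have $r\le 2\,\rbar$.
\end{lemma}
\begin{proof}
  We may assume that $r>0$. The triangle inequality gives $\lvert r-r_k\rvert\le d(\bB,\bAk)$. Hence, for $q=1$ and for
  $q=2$,
  \begin{equation}
    r^{q-1}(r-2\,\rbar)
    =\frac1N\sum_{k=1}^N\big[(r-r_k)^q-r_k^q\big]
    \le \hF_q(\bB)-\hF_q(\bO)
    \le 0 .
    \label{key}
  \end{equation}
  Dividing by $r^{q-1}$ proves the claim. \qed
\end{proof}

\subsection{The number of edges when $d=d_H$}
\label{sec-hamming}
\begin{lemma}
  \label{lemma-hamming}
  The bounds (\ref{hamming}) hold. If $\ebar>0$, so do the bounds (\ref{strict-hamming}), with exactly the exceptions
  listed in Theorem~\ref{main}.
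\end{lemma}
\begin{remark}
  This lemma also closes a gap. The bound for the Hamming mean in \cite[Eq.~(38)]{ferguson22} is derived from the
  inequality $\sqrt{2\,\ebar^2+\sigma_N^2(e)}\le\ebar+\stde/\sqrt2$, which fails when $\stde=0<\ebar$.
\end{remark}
\begin{proof}
  Since $d_H(\bA,\bO)=e(\bA)$, we have $r=e(\bB)$ and $\rbar=\ebar$. Thus (\ref{hamming}) is Lemma~\ref{lemma-empty}.

  It remains to decide strictness when $\ebar>0$. For $q=2$ and $\stde>0$, it follows from (\ref{hamming}). In the other
  cases we must show that $r=2\,\rbar$ if and only if $\bB$ is borderline. Either condition implies $r>0$, so we may use
  (\ref{key}). It shows that $r=2\,\rbar$ if and only if
  \[
    \hF_q(\bB)=\hF_q(\bO)
    \quad\text{and}\quad
    d_H^q(\bB,\bAk)=(r-r_k)^q\quad\text{for all } k .
  \]
  When $q=2$ we have $r_k=\rbar$, because $\stde=0$, and either condition implies $r\ge\rbar$. The exponent $q$ can
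  therefore be dropped. Finally, $d_H(\bB,\bAk)=r-r_k$ reads
  $\sum_{i<j}\lvert b_{ij}-a^{(k)}_{ij}\rvert=\sum_{i<j}(b_{ij}-a^{(k)}_{ij})$, which says that $\bB$ contains $\Gk$. \qed
\end{proof}

\subsection{The number of edges when $d=d_\lambda$}
\label{sec-spectral}
\begin{lemma}
  \label{lemma-spectral}
  The bounds (\ref{spectral}) hold. If $\ebar>0$, so do the bounds (\ref{strict-spectral}).
\end{lemma}
\begin{proof}
  Every graph satisfies $d_\lambda^2(\bA,\bO)=\tr(\bA^2)=\sum_{i,j}a_{ij}^2=2\,e(\bA)$. By Lemma~\ref{lemma-empty} and the
  Cauchy--Schwarz inequality,
  \begin{equation}
    e(\bB)=\frac{r^2}{2}\le 2\,\rbar^{\,2}\le\frac2N\sum_{k=1}^N r_k^2=4\,\ebar ,
  \end{equation}
  and $4\,\ebar<9\,\ebar$ when $\ebar>0$. \qed
\end{proof}

\end{document}
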